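# A Breakpoint-Relaxed Greedy Block Kaczmarz Method for Consistent Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The known convergence bound for the relaxed greedy block Kaczmarz method (RGBK) is linear. In the worst case it guarantees a relative error $\varepsilon$ after $O(\kappa^2\ln(1/\varepsilon))$ iterations, where $\kappa=\|A\|_F/\sigma_{\min}(A)$. We show that the relaxation parameter alone can improve this order, for any fixed threshold $\eta\in(0,1)$ and exact block projections. With the parameter chosen by the ratio test of least angle regression, the largest normalized residual shrinks in $k$ iterations by the factor $\exp(-(1-\sqrt\eta)k^{3/2}/\kappa)$ or better. For $\varepsilon\le1/2$, the worst-case iteration count becomes $\Theta(\min\{\kappa^2,(\kappa\ln(1/\varepsilon))^{2/3}\})$. This order is optimal among methods that move only along rows already selected by the greedy rule. For a constant parameter $\lambda$, the worst-case asymptotic convergence factor is exactly $1-\lambda$ when $\lambda\le c/\kappa$, and $1-\Theta((2-\lambda)/\kappa^2)$ when $C/\kappa\le\lambda<2$. The constants depend only on $\eta$. The results count iterations rather than arithmetic operations.

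**Keywords:** Consistent Linear Systems, Greedy Block Kaczmarz, Relaxation Parameter, Superlinear Convergence, Lower Bounds

## 1. Introduction

We consider the consistent linear system

$$Ax=b,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has no zero row and $b\in\mathbb R^m$. The Kaczmarz method [2] approaches the minimum norm solution $x^*=A^\dagger b$ by projecting onto one equation at a time. Its rate is usually expressed through $\kappa=\|A\|_F/\sigma_{\min}(A)$, where $\sigma_{\min}$ denotes the least positive singular value.

Strohmer and Vershynin [3] proved that a random choice of rows reduces the expected squared error by the factor $1-\kappa^{-2}$ per step. Nutini et al. [4] obtained the factor $1-\chi^{-2}$ for the farthest-hyperplane rule, with the constant $\chi\le\kappa$ defined in (5) below. Bai and Wu [5] sampled among rows with large residuals, and Niu and Zheng [6] projected onto all such rows at once. Pseudoinverse-free block methods were given in [7] [8], and momentum variants of greedy methods in [9] [10]. All these papers prove linear rates. Accelerated linear rates are known for random row selection combined with momentum [11] [12].

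Liao, Yin and Huang [1] added a relaxation parameter $\lambda\in(0,2)$ to the method of [6]. For a threshold $\eta$, their RGBK method selects

$$\mathcal J_k=\mathcal J(x_k)=\left\{i:\ \frac{|b_i-A^{(i)}x_k|^2}{\|A^{(i)}\|^2}\ge\eta\max_{1\le j\le m}\frac{|b_j-A^{(j)}x_k|^2}{\|A^{(j)}\|^2}\right\}\tag{2}$$

and sets

$$x_{k+1}=x_k+\lambda d_k,\qquad d_k=A_{\mathcal J_k}^\dagger(b_{\mathcal J_k}-A_{\mathcal J_k}x_k).\tag{3}$$

Their main theorem is the estimate

$$\|x_{k+1}-x^*\|^2\le\left[1-\frac{\eta\lambda(2-\lambda)}{\kappa^2}\,\frac{\|A_{\mathcal J_k}\|_F^2}{\sigma_{\max}^2(A_{\mathcal J_k})}\right]\|x_k-x^*\|^2.\tag{4}$$

The last quotient can equal one. In the worst case, therefore, (4) favours $\lambda=1$ and guarantees a relative error $\varepsilon$ after $O(\kappa^2\ln(1/\varepsilon))$ iterations.

In this paper we show that under-relaxation changes this order. For fixed $\eta\in(0,1)$, large $\kappa$ and $\varepsilon\le1/2$, we obtain the following worst-case iteration counts for (2)–(3).

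| Relaxation parameter | Iterations |
|---|---|
| fixed $\lambda$, independent of $\kappa$ | $O(\kappa^2\ln(1/\varepsilon))$, with a sharp asymptotic rate |
| $\lambda=2(1-\sqrt\eta)/(1+\kappa)$ | $O(\kappa\ln(\kappa/\varepsilon))$, and no constant $\lambda$ has an asymptotic rate of better order |
| breakpoint rule (9), which needs no knowledge of $\kappa$ | $\Theta(\min\{\kappa^2,(\kappa\ln(1/\varepsilon))^{2/3}\})$ |

Several ingredients come from earlier work. The breakpoint rule is the step length of least angle regression (Efron et al. [13]), applied here to the thresholded set (2). Nested active sets and termination within $\operatorname{rank}A$ steps are features of that method. Freezing nearly tight constraints also drives the walk of Lovett and Meka [14]. The exponent $2/3$ is known from optimization with a ball oracle (Carmon et al. [15]), where it is reached by an accelerated method. Our bidiagonal example adapts the classical chain construction [16]. To our knowledge, the quantitative bounds obtained from the threshold gap $1-\sqrt\eta$, the $\ln^{2/3}(1/\varepsilon)$ dependence on the accuracy and the transition at $\lambda\asymp1/\kappa$ are new.

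Section 2 presents the algorithm and the convergence theorems. Section 3 constructs examples that give the matching lower bounds, and Section 4 concludes.

We finish this section with notation. The norm $\|\cdot\|$ is Euclidean, $A^{(i)}$ is the $i$th row of $A$, $A_{\mathcal J}$ is the submatrix of rows indexed by $\mathcal J$, and $t_+=\max\{t,0\}$. Throughout, $\eta\in(0,1)$, $x_0\in\operatorname{range}(A^\top)$, and arithmetic is exact. We put

$$\theta=\sqrt\eta,\qquad\delta=1-\theta,\qquad a_i=\frac{(A^{(i)})^\top}{\|A^{(i)}\|},$$

$$e_k=x^*-x_k,\qquad r_{k,i}=a_i^\top e_k=\frac{b_i-A^{(i)}x_k}{\|A^{(i)}\|},\qquad\rho_k=\max_i|r_{k,i}|.$$

Thus $\mathcal J_k=\{i:|r_{k,i}|\ge\theta\rho_k\}$. Finally,

$$\chi=\max_{0\ne u\in\operatorname{range}(A^\top)}\frac{\|u\|}{\max_i|a_i^\top u|}.\tag{5}$$

For such $u$ we have $\sigma_{\min}(A)\|u\|\le\|Au\|\le\|A\|_F\max_i|a_i^\top u|$, so $1\le\chi\le\kappa$. All errors lie in $\operatorname{range}(A^\top)$, and hence

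$$\rho_k\le\|e_k\|\le\chi\rho_k.\tag{6}$$

## 2. The Breakpoint-Relaxed Greedy Block Kaczmarz Algorithm

Let $P_k$ be the orthogonal projector onto $\operatorname{span}\{a_i:i\in\mathcal J_k\}$. Then $d_k=P_ke_k$, and a step (3) satisfies

$$\|e_{k+1}\|^2=\|e_k\|^2-\lambda(2-\lambda)\|d_k\|^2.\tag{7}$$

The block contains a row attaining $\rho_k$, so $\rho_k\le\|d_k\|\le\|e_k\|$. As in [4], this gives

$$(1-\lambda)^2\|e_k\|^2\le\|e_{k+1}\|^2\le\left(1-\frac{\lambda(2-\lambda)}{\chi^2}\right)\|e_k\|^2.\tag{8}$$

To go further we follow $\rho_k$. The step multiplies every residual of the block by $1-\lambda$. We increase $\lambda$ from zero until a residual outside the block catches up with the largest one inside it:

$$\lambda_k=\min\left(\{1\}\cup\left\{\frac{\rho_k-s\,r_{k,i}}{\rho_k-s\,a_i^\top d_k}:\ i\notin\mathcal J_k,\ s=\pm1,\ \rho_k-s\,a_i^\top d_k>0\right\}\right).\tag{9}$$

The rule uses only the product $Ad_k$, which also updates the residual.

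---

**Algorithm 1.** The breakpoint-relaxed greedy block Kaczmarz algorithm.

**Input:** $A$, $b$, $x_0$ and $\eta\in(0,1)$.

**for** $k=0,1,\dots$, while $\rho_k>0$, **do**

1. Select $\mathcal J_k$ by (2).
2. Compute $d_k$ by (3) and $\lambda_k$ by (9).
3. Set $x_{k+1}=x_k+\lambda_kd_k$.

**end for**

---

Once $x^*$ is reached, we regard the sequence as constant. Our main result is the following.

**Theorem 1.** *Let (1) be consistent, $\eta\in(0,1)$ and $x_0\in\operatorname{range}(A^\top)$. The iterates of Algorithm 1 satisfy $x_k=x^*$ for every $k\ge\min\{\operatorname{rank}A,\ \chi^2/\delta^2\}$. For all $k\ge0$,*

$$\rho_k\le\left(1-\frac{\delta\sqrt k}{\chi}\right)_+^{k}\rho_0\le\exp\left(-\frac{\delta k^{3/2}}{\chi}\right)\rho_0\tag{10}$$

*and*

$$\rho_k\le\frac{\|e_0\|}{1+\delta k^{3/2}}.\tag{11}$$

*Consequently, for all $k,l\ge0$,*

$$\|x_{k+l}-x^*\|\le\frac{\chi}{1+\delta k^{3/2}}\left(1-\frac{\delta\sqrt l}{\chi}\right)_+^{l}\|x_0-x^*\|.\tag{12}$$

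The proof rests on the fact that a short step forces a large new component of the error into the block.

**Lemma 1.** *Let $x_k\ne x^*$ be any point of $\operatorname{range}(A^\top)$, and let $x_{k+1}=x_k+\lambda_kd_k$ with $\lambda_k$ given by (9).*

*(a) We have $0<\lambda_k\le1$, and $\max_i|a_i^\top(e_k-\lambda d_k)|=(1-\lambda)\rho_k$ for $0\le\lambda\le\lambda_k$. In particular, $\rho_{k+1}=(1-\lambda_k)\rho_k$.*

*(b) If $\lambda_k<1$, then $\mathcal J_k\subset\mathcal J_{k+1}$, and $h_k=(P_{k+1}-P_k)e_{k+1}$ satisfies*

$$\|h_k\|>\delta\rho_{k+1}/\lambda_k.\tag{13}$$

*(c) We have $\lambda_k\ge2\delta/(1+\chi)$.*

*Proof.* (a) For $i\in\mathcal J_k$ we have $a_i^\top d_k=r_{k,i}$, so the new residual is $(1-\lambda)r_{k,i}$. The largest of these has modulus $(1-\lambda)\rho_k$. For $i\notin\mathcal J_k$ and $s=\pm1$, the inequality $s\,a_i^\top(e_k-\lambda d_k)\le(1-\lambda)\rho_k$ is equivalent to

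$$\lambda(\rho_k-s\,a_i^\top d_k)\le\rho_k-s\,r_{k,i}.$$

The right side is positive. Hence $\lambda_k>0$, and all these inequalities hold for $0\le\lambda\le\lambda_k$.

(b) For $i\in\mathcal J_k$ we have $|r_{k+1,i}|/\rho_{k+1}=|r_{k,i}|/\rho_k\ge\theta$. Thus $\mathcal J_k\subset\mathcal J_{k+1}$. Let $(i,s)$ attain the minimum in (9), and put $a=sa_i$. Then

$$a^\top e_k<\theta\rho_k,\qquad a^\top e_{k+1}=\rho_{k+1},$$

and so $i\in\mathcal J_{k+1}$. Write $v_k=(I-P_k)e_k$, which also equals $(I-P_k)e_{k+1}$. Since $e_{k+1}=(1-\lambda_k)e_k+\lambda_kv_k$,

$$\lambda_ka^\top v_k=\rho_{k+1}-(1-\lambda_k)a^\top e_k>\rho_{k+1}-\theta\rho_{k+1}=\delta\rho_{k+1}.\tag{14}$$

The blocks are nested, so $h_k=P_{k+1}v_k$. As $P_{k+1}a=a$ and $\|a\|=1$, we get $\|h_k\|\ge a^\top h_k=a^\top v_k$. This proves (13).

(c) The claim is clear if $\lambda_k=1$. Otherwise, $2v_k-e_{k+1}=(I-2P_k)e_{k+1}$ has the same norm as $e_{k+1}$. By (6) and (14),

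$$\chi\rho_{k+1}\ge\|2v_k-e_{k+1}\|\ge2a^\top v_k-\rho_{k+1}>\left(\frac{2\delta}{\lambda_k}-1\right)\rho_{k+1},$$

which gives (c). □

*Proof of Theorem 1.* Inequalities (10) and (11) are clear if $k=0$ or $x_k=x^*$. Suppose that $k\ge1$ and $x_k\ne x^*$. Then $\lambda_j<1$ for all $j<k$, so Lemma 1(b) applies to these steps. Each $h_j$ is nonzero, and hence the rank of $P_j$ increases at every step. It follows that $k<\operatorname{rank}A$.

Because the blocks are nested, we have two orthogonal decompositions:

$$d_{j+1}=(1-\lambda_j)d_j+h_j,\qquad v_j=v_{j+1}+h_j.\tag{15}$$

Divide the first by $\rho_{j+1}=(1-\lambda_j)\rho_j$ and use (13). This gives

$$\frac{\|d_{j+1}\|^2}{\rho_{j+1}^2}>\frac{\|d_j\|^2}{\rho_j^2}+\frac{\delta^2}{\lambda_j^2}.$$

Summing over $j$ and using $\|d_k\|\le\|e_k\|\le\chi\rho_k$, we obtain

$$\sum_{j=0}^{k-1}\frac1{\lambda_j^2}<\frac{\chi^2}{\delta^2}.\tag{16}$$

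Each term exceeds one, so $k<\chi^2/\delta^2$. This proves the statement on termination.

Let $\bar\lambda$ be the arithmetic mean of $\lambda_0,\dots,\lambda_{k-1}$. By (16) and the convexity of $t\mapsto t^{-2}$, we have $\bar\lambda>\delta\sqrt k/\chi$. The inequality of arithmetic and geometric means now yields

$$\frac{\rho_k}{\rho_0}=\prod_{j<k}(1-\lambda_j)\le(1-\bar\lambda)^k\le\left(1-\frac{\delta\sqrt k}\chi\right)^k,$$

which is (10).

For (11), put $t_j=1/\rho_{j+1}-1/\rho_j=\lambda_j/\rho_{j+1}$. By (13) and the second decomposition in (15),

$$\delta^2\sum_{j<k}t_j^{-2}<\sum_{j<k}\|h_j\|^2\le\|v_0\|^2\le\|e_0\|^2.$$

Convexity gives $1/\rho_k-1/\rho_0=\sum_{j<k}t_j\ge\delta k^{3/2}/\|e_0\|$. Since $\rho_0\le\|e_0\|$, (11) follows.

Finally, each step depends only on the current iterate. We may therefore apply (10) to the run started at $x_k$, and combine the result with (11) and (6). This gives (12). □

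**Corollary 1.** *Under the assumptions of Theorem 1, let $0<\varepsilon<1$ and $L=\ln(1/\varepsilon)$. Then $\|e_k\|\le\varepsilon\|e_0\|$ whenever*

$$k\ge\min\left\{\operatorname{rank}A,\ \ \frac{\chi^2}{\delta^2},\ \ \left(\frac\chi\delta\right)^{2/3}\left(1+L^{2/3}\right)+2\right\}.$$

*Proof.* The first two terms come from termination. For the third, use (12) with the indices $\lceil(\chi/\delta)^{2/3}\rceil$ and $\lceil(\chi L/\delta)^{2/3}\rceil$. The error norm is nonincreasing by (7). □

The next result concerns the RGBK method exactly as it is stated in [1], with a constant parameter.

**Theorem 2.** *Let (1) be consistent, $\eta\in(0,1)$ and $x_0\in\operatorname{range}(A^\top)$. Let $x_k$ be generated by (2)–(3) with a constant $\lambda>0$.*

*(a) If $\lambda\le2\delta/(1+\chi)$, then $\rho_k=(1-\lambda)^k\rho_0$ and*

$$(1-\lambda)^k\|e_0\|\le\|e_k\|\le\chi(1-\lambda)^k\|e_0\|.$$

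*(b) If $\lambda<\delta$, then*

$$\|e_k\|\le\left[\chi(1-\lambda)^k\right]^{\beta/(1+\beta)}\|e_0\|,\qquad\beta=\frac{2(2-\lambda)(1-\lambda)(\delta-\lambda)}{\lambda\chi^2}.$$

*Proof.* We may assume that $x_0\ne x^*$. By (8), no iterate then equals $x^*$.

(a) By Lemma 1(c), $\lambda$ never exceeds the breakpoint (9) of the current iterate. Lemma 1(a) gives the formula for $\rho_k$, and (6) and (8) give the bounds on $\|e_k\|$.

(b) Put $\omega_k=\rho_{k+1}/((1-\lambda)\rho_k)$. The residuals of the block show that $\omega_k\ge1$. If $\omega_k>1$, then $\rho_{k+1}$ is attained outside $\mathcal J_k$, so $\rho_{k+1}\le\theta\rho_k+\lambda\|d_k\|$. Equivalently,

$$\lambda\|d_k\|/\rho_k\ge(1-\lambda)(\omega_k-1)+(\delta-\lambda).$$

We square this and use $(y+z)^2\ge4yz$ and $\omega_k-1\ge\ln\omega_k$ to get

$$\lambda^2\|d_k\|^2/\rho_k^2\ge4(1-\lambda)(\delta-\lambda)\ln\omega_k.$$

The last inequality also holds when $\omega_k=1$. By (6) and (7),

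$$\ln\frac{\|e_{k+1}\|}{\|e_k\|}\le-\frac{\lambda(2-\lambda)\|d_k\|^2}{2\chi^2\rho_k^2}\le-\beta\ln\omega_k.$$

Hence $\|e_{k+1}\|\rho_{k+1}^\beta\le(1-\lambda)^\beta\|e_k\|\rho_k^\beta$. Iterating and using (6) at both ends, we find $\chi^{-\beta}\|e_k\|^{1+\beta}\le(1-\lambda)^{\beta k}\|e_0\|^{1+\beta}$, as required. □

**Remark 1.** In the range of Theorem 2(a), the asymptotic factor for the squared error is $1-\lambda(2-\lambda)$. Thus the whole multiplier of $\lambda(2-\lambda)$ in (4), which can be as small as $\eta/\kappa^2$, is replaced by $1$. Part (b) removes the factor $\lambda$ from the worst-case rate in (4) when $1/\kappa\le\lambda\le\delta/2$, as the proof of Theorem 4 shows.

**Remark 2.** Like (4), our bounds count block iterations, and the blocks of Algorithm 1 grow. Since they are nested, one Gram–Schmidt factorization can be extended throughout the run, with each row orthogonalized only once. If $\mathcal J$ is the last block used, this costs $O(n|\mathcal J|\operatorname{rank}A_{\mathcal J})$ operations in total, in addition to $O(mn)$ per iteration. A run to termination can therefore cost as much as a direct method. We do not claim that Algorithm 1 is faster than the choice $\lambda=1$ on every system.

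## 3. Worst-Case Examples

In this section we give three families of systems on which the iterates can be analysed exactly. All the matrices are square and nonsingular. The lower bounds are stated in terms of $\kappa$, so they hold for $\chi$ as well.

We first consider arbitrary methods that start at $x_0=0$ and obey

$$x_{k+1}\in\operatorname{span}\{a_i:\ i\in\mathcal J(x_0)\cup\dots\cup\mathcal J(x_k)\}.\tag{17}$$

This class contains RGBK with any sequence of relaxation parameters, the pseudoinverse-free method AGBK of [1], and their heavy ball variants. With $\eta=1/2$, it also contains the methods of [5] and [7], whose index sets are subsets of (2).

**Example 3.1.** Let $N\ge1$ be an integer and $K>\sqrt{2N}$. Put

$$c=1-\sqrt{2N}/K,\qquad\gamma=c+\theta(1-c)=1-\delta\sqrt{2N}/K.$$

Let $A\in\mathbb R^{N\times N}$ be lower bidiagonal, with $1$ on the diagonal and $-c$ below it. Take $x^*=(1,\gamma,\dots,\gamma^{N-1})^\top$ and $b=Ax^*$. Since $\|A\|_F^2\le2N$ and $\sigma_{\min}(A)\ge1-c$, we have $\kappa\le K$.

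**Theorem 3.** *On the system of Example 3.1, every sequence satisfying $x_0=0$ and (17) obeys*

$$\|e_k\|\ge\sqrt{1-\frac kN}\left(1-\frac{\delta\sqrt{2N}}K\right)^k\|e_0\|,\qquad0\le k<N.\tag{18}$$

*Proof.* Let $x$ be supported on the first $j<N$ coordinates. Put $w=A(x^*-x)$ and $\nu=\sqrt{1+c^2}$, and let $\rho>0$ be the largest normalized residual at $x$. The first row has norm $1$ and the others have norm $\nu$, so $|w_i|\le\nu\rho$ for all $i$. Forward substitution gives

$$\gamma^j=(x^*-x)_{j+1}=\sum_{i=0}^jc^iw_{j+1-i}<\frac{\nu\rho}{1-c}.$$

For $i\ge j+2$, it follows that

$$0<w_i=\gamma^{i-2}(\gamma-c)\le\theta(1-c)\gamma^j<\theta\nu\rho.$$

Hence $\mathcal J(x)\subset\{1,\dots,j+1\}$. By induction, $x_k$ is supported on the first $k$ coordinates. Therefore

$$\|e_k\|^2\ge\gamma^{2k}\sum_{i=0}^{N-k-1}\gamma^{2i}\ge\gamma^{2k}\,\frac{N-k}N\,\|e_0\|^2,$$

where the last step holds because the terms $\gamma^{2i}$ decrease. □

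**Corollary 2.** *Let $K\ge1$, $0<\varepsilon\le1/2$ and $L=\ln(1/\varepsilon)$. On some system with $\kappa\le K$, every method satisfying $x_0=0$ and (17) needs at least*

$$\min\left\{\frac{K^2}{16},\ \frac14\left(\frac{KL}\delta\right)^{2/3}\right\}\tag{19}$$

*iterations to reach $\|e_k\|\le\varepsilon\|e_0\|$. For fixed $\eta$, Algorithm 1 is therefore optimal in this class up to a constant factor.*

*If $\eta$ is fixed, $L\to\infty$ and $L=o(K^2)$, the lower bound improves to $(2^{-1/3}-o(1))(KL/\delta)^{2/3}$. In this regime Algorithm 1 needs at most $(1+o(1))(KL/\delta)^{2/3}$ iterations.*

*Proof.* Let $k$ be the largest integer strictly smaller than (19). The case $k=0$ is trivial. For $k\ge1$, take $N=2k$ in Theorem 3. Then $2\delta\sqrt k/K\le1/2$, and $1-t\ge e^{-2t}$ on $[0,1/2]$. For every $j\le k$ we get

$$\|e_j\|/\|e_0\|\ge2^{-1/2}\exp(-4\delta k^{3/2}/K)>2^{-1/2}e^{-L/2}\ge\varepsilon.$$

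For the asymptotic statement, fix $t>0$ and $0<\alpha<(2+2t)^{-1/3}$. Take $k=\lfloor\alpha(KL/\delta)^{2/3}\rfloor$ and $N=\lceil(1+t)k\rceil$, so that $N=o(K^2)$. The logarithm of the factor in (18) is

$$-(1+o(1))\sqrt{2+2t}\,\alpha^{3/2}L,$$

which eventually exceeds $-L$. Now let $t\to0$ and $\alpha\to2^{-1/3}$. The upper bounds follow from Corollary 1 and $\chi\le\kappa$. □

We turn to constant relaxation. In the next two examples, $q=1-\lambda$.

**Example 3.2.** Suppose that $|q|\le\theta/2$ and $K\ge6$. Put

$$\gamma=1-\frac9{K^2}\ge\frac34,\qquad\mu=\frac{\gamma^2-q}{\lambda\gamma}>0.$$

Since $\lambda\le3/2$ and $(\gamma+q)/\gamma\ge1/3$,

$$1-\mu=\frac{(1-\gamma)(\gamma+q)}{\lambda\gamma}\ge\frac2{K^2}.$$

Take two unit rows in $\mathbb R^2$ with $a_1^\top a_2=-\mu$. Then $\kappa^2=2/(1-\mu)\le K^2$.

Start from the residuals $(1,q/\gamma)$. As $|q|/\gamma<\theta$, the block is $\{1\}$. The next residuals are

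$$(q,\ q/\gamma+\lambda\mu)=\gamma\,(q/\gamma,\ 1).$$

By symmetry, $\|e_k\|=\gamma^k\|e_0\|$ for all $k$. Moreover,

$$1-\gamma\le18(2-\lambda)/K^2.\tag{20}$$

**Example 3.3.** Suppose that $\theta/2<|q|<1$ and $\lambda K\ge2000/\theta^4$. We construct four rows on which one ill-conditioned block step alternates with a long run of single-row steps.

*Parameters.* Let $T$ be the least odd positive integer with $|q|^{-T}\ge24/\theta$. Then $|q|^{-T}\le96/\theta^3$. Put

$$\xi=\frac{10^6}{\theta^8\lambda K^2}\le\frac\lambda4,\qquad\gamma=1-\xi>\frac12,\qquad R=\gamma q^{-T},\qquad D=R-\gamma,$$

$$\mu=\frac qD,\qquad\tau=\frac{\theta(\gamma-q)}{D+q},\qquad\zeta^2=\frac{\theta^2\xi(\gamma-q)(1-\mu^2)RD}{(D+q)^2(RD+\lambda q)}.$$

The numbers $R$, $D$ and $q$ have the same sign, and $\gamma-q=\lambda-\xi\in[3\lambda/4,\lambda)$. Also,

$$|R|\ge\frac{12}\theta,\qquad\frac{11}\theta\le|D|\le|D+q|\le\frac{98}{\theta^3},\qquad0<\mu\le\frac\theta{11},\qquad|\tau|\le\frac2{11}.$$

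Since $RD\ge132$ and $|\lambda q|<2$, the quantity $\zeta^2$ lies between one half and twice $\theta^2\xi\lambda/(D+q)^2$. Hence

$$16/K^2\le\zeta^2\le2/121,$$

and we take $\zeta>0$.

*The matrix.* In $\mathbb R^4$, choose unit vectors $a_1,a_2$ with $a_1^\top a_2=\mu$, and orthonormal vectors $f,g$ orthogonal to both. Put

$$p=-\tau(a_1+a_2)+\zeta f,\qquad a_3=p+\sqrt{1-\|p\|^2}\,g,\qquad a_4=p-\sqrt{1-\|p\|^2}\,g.$$

This is well defined because $\|p\|^2=2\tau^2(1+\mu)+\zeta^2<1/2$. Let $A$ have the unit rows $a_1,\dots,a_4$.

To bound $\kappa$, write $u=y+sf+tg$ with $y\in\operatorname{span}\{a_1,a_2\}$. Then

$$\|Au\|^2=(a_1^\top y)^2+(a_2^\top y)^2+2(p^\top u)^2+2(1-\|p\|^2)t^2.$$

If $\|Au\|\le1$, then $\|y\|^2\le2$, $t^2\le1$ and $\zeta|s|\le2^{-1/2}+\sqrt2|\tau|<1$. Thus $\|u\|\le2/\zeta$. Since $\|A\|_F=2$, we get $\kappa\le4/\zeta\le K$.

*The block step.* An error $e\perp g$ is determined by the triple $(a_1^\top e,\ a_2^\top e,\ p^\top e)$. Rows 3 and 4 then share the residual $p^\top e$. Start from the triple $(1,0,\theta)$. The block is $\{1,3,4\}$, and $d_0$ is the projection of $e_0$ onto $\operatorname{span}\{a_1,p\}$. We have

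$$p^\top a_1=p^\top a_2=-\tau(1+\mu)=-\theta(\gamma-q)/D.$$

The vector $\tilde p=p-(p^\top a_1)a_1=-\tau(a_2-\mu a_1)+\zeta f$ therefore satisfies

$$\tilde p^\top e_0=\frac{\theta(R-q)}D,\qquad a_2^\top\tilde p=-\tau(1-\mu^2),$$

$$\|\tilde p\|^2=\tau^2(1-\mu^2)+\zeta^2=\tau(1-\mu^2)\,\frac{\theta\lambda(R-q)}{RD+\lambda q}.$$

The last equality follows from the identity

$$\lambda(R-q)(D+q)=(\gamma-q)(RD+\lambda q)+\xi RD.$$

Now $d_0=a_1+(\tilde p^\top e_0)\tilde p/\|\tilde p\|^2$, so the new second residual is $-\lambda\mu+(RD+\lambda q)/D=R$. The new triple is $(q,R,q\theta)$.

*The single-row steps.* Define

$$S(t)=\left(\mu(t-\gamma),\ \ t,\ \ \theta\Big[\gamma-\frac{(\gamma-q)(t-\gamma)}D\Big]\right).$$

Then $S(R)=(q,R,q\theta)$, and a step with block $\{2\}$ maps $S(t)$ to $S(qt)$. We check that the block is $\{2\}$ at $t=Rq^j$ for $0\le j<T$. For these values, $|t|>\gamma$.

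- The first entry has modulus at most $2\mu|t|<\theta|t|$.
- If $q>0$, then $\gamma<t\le R$, and the square bracket lies in $[q,\gamma)$.
- If $q<0$, the square bracket equals $(1-\omega)\gamma+\omega t$ with $\omega=(\gamma-q)/|D|\in(0,1)$.

In both cases the third entry has modulus less than $\theta|t|$, so only row 2 is selected. After $T$ such steps, the triple is $S(\gamma)=\gamma\,(0,1,\theta)$.

*The rate.* The reflection that exchanges $a_1$ and $a_2$ fixes $a_3$ and $a_4$. The cycle therefore repeats, and $\|e_{j(T+1)}\|=\gamma^j\|e_0\|$ for all $j$. By the choice of $T$,

$$\frac1T\le\frac{\ln(1/|q|)}3\le\frac{1-q^2}{3|q|}\le\frac{2\lambda(2-\lambda)}{3\theta}.$$

It follows that

$$1-\limsup_{k\to\infty}\|e_k\|^{1/k}\le1-\gamma^{1/(T+1)}\le\frac{2\xi}T\le\frac{2\cdot10^6\,(2-\lambda)}{\theta^9K^2}.\tag{21}$$

These two examples complete the picture for constant relaxation. Let $Q(\lambda,K)$ be the supremum of $\limsup_k\|e_k\|^{1/k}$ for RGBK with parameter $\lambda$, taken over all consistent systems with $\kappa\le K$ and all $x_0\in\operatorname{range}(A^\top)$.

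**Theorem 4.** *Let $\eta\in(0,1)$ and $K\ge1$.*

*(a) If $0<\lambda\le2\delta/(1+K)$, then $Q(\lambda,K)=1-\lambda$.*

*(b) If $2000/(\eta^2K)\le\lambda<2$, then*

$$\frac{\delta(2-\lambda)}{4K^2}\le1-Q(\lambda,K)\le\frac{2\cdot10^6\,(2-\lambda)}{\theta^9K^2}.$$

*Consequently, for fixed $\eta$ and $K\to\infty$, the largest gap $\sup_\lambda(1-Q(\lambda,K))$ has order $1/K$. This order is attained only when $\lambda$ has order $1/K$.*

*Proof.* Part (a) follows from Theorem 2(a) and $\chi\le K$.

The hypothesis of (b) implies $K>1000$ and $\lambda\ge1/K$. The right inequality follows from (20) and (21). For the left inequality, first let $\lambda\ge\delta/2$. Then (8) gives

$$1-Q\ge\frac{\lambda(2-\lambda)}{2K^2}\ge\frac{\delta(2-\lambda)}{4K^2}.$$

Now let $1/K\le\lambda<\delta/2$, and put $\beta_0=\delta(2-\lambda)/(2\lambda K^2)\le1$. In Theorem 2(b) we have $\beta\ge\beta_0$, so $\beta/(1+\beta)\ge\beta_0/2$. Hence

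$$Q\le(1-\lambda)^{\beta_0/2}\le1-\frac{\lambda\beta_0}2=1-\frac{\delta(2-\lambda)}{4K^2}.$$

Finally, (8) shows that $1-Q\le\lambda$ for every $\lambda$. Together with (a) and (b), this proves the last assertion. □

## 4. Conclusion

For $\eta\in(0,1)$ and exact block projections, the relaxation parameter determines the order of the worst-case rate of the greedy block Kaczmarz method. A suitable constant parameter of order $1/\kappa$ lowers the asymptotic number of iterations per digit from order $\kappa^2$ to order $\kappa$. The gain is lost once the parameter exceeds $1/\kappa$ by a large enough constant factor. The breakpoint rule gives the superlinear bound (10) and finite termination, and its iteration count has the optimal order in the class (17).

We have not determined the behaviour of constant relaxation between the two ranges of Theorem 4, nor closed the factor $2^{1/3}$ in Corollary 2. The effects of rounding and of inexact block solves also remain to be studied.
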